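# Approximating Bayes-Nash Equilibria in Auction Games via Discretization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria of auctions with continuous types and bids are often computed on a grid. Bichler, Fichtl and Oberlechner justified this for single-object auctions: an $\varepsilon$-equilibrium of the discretized game induces an $(\varepsilon+O(\delta_\alpha+\delta_\tau))$-equilibrium of the continuous game, where $\delta_\alpha$ and $\delta_\tau$ measure the coarseness of the bid and type grids. We give a short, self-contained proof. It converts no deviation from one game to the other and rests on two pointwise inequalities for a single bidder. It covers asymmetric bidders, correlated private values, nonlinear utilities and bidder-specific grids. It also closes a gap in the original argument for correlated values and gives smaller constants for independent values.

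**Key words:** auctions, Bayes-Nash equilibrium, discretization

## 1. Introduction

Since Vickrey (1961), auction theory has mostly worked with a continuum of values and bids. Few such games have a known Bayes-Nash equilibrium (BNE) in closed form, so it is natural to solve a finite version numerically. One must then rule out large gains from bids off the grid. Continuity does not do this, because an arbitrarily small raise can turn a losing bid into a winning one.

Bichler, Fichtl and Oberlechner (2025), henceforth BFO, compute equilibria of discretized auctions by online learning. Their main theorem says that, in single-object auctions, the return to the continuous game adds an error at most linear in the coarseness of the grids. Their proof maps a continuous deviation to a discrete strategy, maps that strategy back, and compares the payoffs of the three measures.

We show that this round trip is unnecessary. Fix the opponents' strategies and consider one bidder's expected utility as a function of her type and bid. This function is nearly the same in both games, and some grid bid nearly maximizes it. Each fact has a one-paragraph proof, and integrating them gives the theorem.

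Two points about the original emerge along the way. First, its proof uses a convention that its assumptions do not list: the allocation changes only at ties. We state this convention and show that the theorem is false if it is simply omitted. Second, the explicit constant in the original proof fails for correlated values. The asymptotic statement is correct, and we prove it with a valid constant.

Section 2 reviews earlier work, and Section 3 presents the model and the result. Section 4 compares the two proofs, and Section 5 concludes. The complete proof is in Appendix A and the counterexamples are in Appendix B. All comments on BFO refer to their arXiv version.

## 2. Related Literature

The argument draws on work about the existence of equilibria and about their numerical verification.

### 2.1. Equilibrium in Auction Games

Milgrom and Weber (1985) introduced distributional strategies and worked with priors that have a density with respect to the product of their marginals. Jackson and Swinkels (2005) proved existence in a broad class of private-value auctions. BFO round a bid up or down according to whether the value exceeds the marginal payment at a tie, in an argument they model on Lemma 7 of Jackson and Swinkels. We take this rounding rule from them.

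### 2.2. Equilibrium Verification

Bosshard et al. (2020) bound the utility loss of all types by best responses at finitely many types, assuming independent priors. Chen and Peng (2023) round bids and values in first-price auctions with independent priors. Pieroth and Sandholm (2024) handle dependence by bounding how much beliefs vary within a cell of types, and our Lemma 1 is an elementary instance of that idea. Their control of bids off the grid needs dispersed opposing bids, whereas here all opposing bids lie on a grid. The principle that uniformly close payoffs have nearly the same approximate equilibria is folklore.

None of these results is used in our proof. Apart from the argument of BFO, we know of no earlier proof of their theorem in its full generality.

## 3. Model and Result

### 3.1. Notation

In the auction game $G$, each bidder $i\in\{1,\dots,n\}$, $n\ge 2$, observes her value $v_i\in\mathcal V_i$ and submits a bid $b_i\in\mathcal A_i$. The values have joint law $F$ with marginals $F_i$. At the bid profile $b$, she wins with probability $x_i(b)$. She pays $t_i^w(b)$ if she wins and $t_i^l(b)$ if she loses. Given a utility for money $U_i$, her ex-post utility is

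$$
u_i(b,v_i)=x_i(b)\,U_i\big(v_i-t_i^w(b)\big)+\big(1-x_i(b)\big)\,U_i\big(-t_i^l(b)\big). \tag{1}
$$

All functions are Borel measurable. A *distributional strategy* $\sigma_i$ is a probability measure on $\mathcal V_i\times\mathcal A_i$ with first marginal $F_i$. Given the values, bids are drawn independently from the laws $\sigma_i(\cdot\mid v_i)$. We write $\tilde u_i(\sigma)$ for the resulting expectation of (1). A profile $\sigma$ is an *$\varepsilon$-BNE* if $\tilde u_i(\sigma_i',\sigma_{-i})\le\tilde u_i(\sigma)+\varepsilon$ for all $i$ and all $\sigma_i'$.

### 3.2. An Illustrative Example

Consider a risk-neutral bidder with value $v$ in a first-price auction, and fix the other bids. A bid $y$ earns $x(y)(v-y)$, where $x$ is nondecreasing. Round $y$ to a neighboring grid bid $a$, upward if $v\ge y$ and downward otherwise. Then

$$
x(y)(v-y)-x(a)(v-a)=x(a)(a-y)+\big(x(y)-x(a)\big)(v-y)\le|a-y|.
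$$

The first term is the change in payment, and it is small. The second is the change in allocation at a fixed payment. It can be large in absolute value, but it is never positive. The general proof makes the same split.

### 3.3. Discretization

**Definition 1.** Each bidder has a finite type grid $\mathcal V_i^d\subseteq\mathcal V_i$ and a map $\tau_i:\mathcal V_i\to\mathcal V_i^d$ that fixes the grid and moves no type by more than $\delta_\tau$. She also has a finite bid grid $\mathcal A_i^d\subseteq\mathcal A_i$ containing the endpoints of $\mathcal A_i$. Rounding up or down to this grid moves no bid by more than $\delta_\alpha$. The *discrete game* $G^d$ has these types and bids, the utilities (1), and as its prior the image $F^d$ of $F$ under $(\tau_1,\dots,\tau_n)$. Its expected utilities are denoted by $\tilde u_i^d$.

**Definition 2.** A strategy $s_i$ of $G^d$ *induces* the strategy $\sigma_i$ of $G$ in which type $v_i$ draws her bid from $s_i(\cdot\mid\tau_i(v_i))$.

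As in BFO, the cells $\tau_i^{-1}(z)$ are understood to have positive probability. Null cells would not affect any expected utility.

### 3.4. Approximation via Discretization

**Theorem 1 (BFO).** *In a single-object auction, every $\varepsilon$-BNE of $G^d$ induces an $(\varepsilon+O(\delta_\alpha+\delta_\tau))$-BNE of $G$.*

Appendix A gives the assumptions and an explicit constant. The proof runs as follows. A type $v$ and its grid type $z$ have nearly the same value and beliefs, so every bid earns them nearly the same. For $z$, no real bid is much better than the best grid bid. Hence *whatever $v$ bids, she earns little more than the discrete best-response utility of $z$*. On average, that utility exceeds the discrete equilibrium utility by at most $\varepsilon$.

## 4. Discussion

### 4.1. Comparison with the Original Proof

The proof is simpler in three respects.

1. **Deviations are not converted.** One upper bound holds for all bids of a given type, so only the type marginal of a deviation matters. We need neither a round trip of measures nor a best response in $G$, which may fail to exist.
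2. **One estimate compares the games.** Lemma 1 serves for both the deviation and the equilibrium strategy. It replaces the two cell-by-cell integrations in Lemmas 1 and 2 of BFO.
3. **One inequality handles rounding.** Once both payments are frozen at the tie, the jump in utility is a single product. Its sign treats upward and downward rounding together, and an unchanged allocation needs no separate estimate.

The first point also avoids a gap. The last display in the proof of BFO's Lemma 2 equates integrals of the prior density against a deviation and against its round-trip image. These can differ when values are correlated, because the round trip erases information that a bidder's exact type carries about her opponents. Appendix B shows that the resulting error term $L_U(4L_t\delta_\alpha+3\delta_\tau)$ is not valid in general. For independent values, our error term is $2L_U(L_t\delta_\alpha+\delta_\tau)$ with the same Lipschitz constants.

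### 4.2. Scope

Ties enter the proof only to identify the marginal payment $t_i^w-t_i^l$. If this depends only on the bidder's own bid at every profile, the proof works for every allocation rule that is nondecreasing in that bid. It therefore also covers Tullock contests, where $t_i^w=t_i^l=b_i$. BFO study these contests numerically, but their theorem excludes them.

## 5. Conclusions

The discretization theorem follows from two pointwise facts. Interim utility changes little within a cell of types, and every bid can be rounded in a direction in which the jump in allocation does almost no harm.

## Appendix A. Proof of Theorem 1

**Assumption 1.** Each $\mathcal V_i$ and each $\mathcal A_i$ is a compact real interval.

**Assumption 2.** $F$ has an $L_f$-Lipschitz density $f$ with respect to $F_1\otimes\dots\otimes F_n$.

**Assumption 3.** The payments $t_i^w$ and $t_i^l$ are $L_t$-Lipschitz.

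**Assumption 4.** Each $U_i:\mathbb R\to\mathbb R$ is nondecreasing and $L_U$-Lipschitz.

**Assumption 5.** The allocation $x_i(b)\in[0,1]$ is nondecreasing in $b_i$ and changes only at ties. That is, if $x_i(y,b_{-i})\ne x_i(a,b_{-i})$, then $\max_{j\ne i}b_j$ lies between $y$ and $a$, endpoints included.

**Assumption 6.** There is an $L_p$-Lipschitz function $p_i:\mathcal A_i\to\mathbb R$ such that $t_i^w(b)-t_i^l(b)=p_i(b_i)$ whenever $b_i=\max_{j\ne i}b_j$.

These are the assumptions of BFO, who have $L_p=L_t$. We have dropped the parts we do not need, such as monotone payments, and written out the tie condition that they use in proving their Lemma 2. That condition holds whenever a strictly highest bid wins and a non-maximal bid loses, however ties are broken.

Let $H=\max_i\sup|u_i|$, which is finite by Assumptions 1, 3 and 4. Put

$$
\eta=(L_U+2HL_f)\,\delta_\tau,\qquad \kappa=L_U(L_t+L_p)\,\delta_\alpha .
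$$

Fix a profile $s$ of $G^d$, the induced profile $\sigma$, and a bidder $i$. Let $(V,B)$ be the random values and bids under $\sigma$, and let $Z_j=\tau_j(V_j)$. By Definitions 1 and 2, $(Z,B)$ has the law of the values and bids in $G^d$ under $s$.

For $v\in\mathcal V_i$, $z\in\mathcal V_i^d$ and any bid $y\in\mathcal A_i$, define the interim utilities

$$
W(v,y)=\mathbb E\big[u_i(y,B_{-i},v)\mid V_i=v\big],\qquad
W^d(z,y)=\mathbb E\big[u_i(y,B_{-i},z)\mid Z_i=z\big].
$$

Here conditioning on $V_i=v$ means integrating against $f(v,v_{-i})\,d\sigma_{-i}(v_{-i},b_{-i})$, where $\sigma_{-i}=\bigotimes_{j\ne i}\sigma_j$ is a probability measure. By Fubini's theorem, all strategies $\sigma_i'$ of $G$ and $s_i'$ of $G^d$ satisfy

$$
\tilde u_i(\sigma_i',\sigma_{-i})=\int W\,d\sigma_i',\qquad
\tilde u_i^d(s_i',s_{-i})=\int W^d\,ds_i'. \tag{2}
$$

**Lemma 1.** *For all $v\in\mathcal V_i$ and $y\in\mathcal A_i$, we have $|W(v,y)-W^d(\tau_i(v),y)|\le\eta$.*

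*Proof.* Let $z=\tau_i(v)$ and $g(v')=\int u_i(y,b_{-i},v)\,f(v',v_{-i})\,d\sigma_{-i}$. The function $g$ is $HL_f$-Lipschitz, and the cell of $z$ has diameter at most $2\delta_\tau$. So $W(v,y)=g(v)$ is within $2HL_f\delta_\tau$ of the cell average

$$
\mathbb E\big[g(V_i)\mid Z_i=z\big]=\mathbb E\big[u_i(y,B_{-i},v)\mid Z_i=z\big].
$$

Replacing $v$ by $z$ on the right gives $W^d(z,y)$, and by (1) this changes the expression by at most $L_U\delta_\tau$. $\square$

**Lemma 2.** *For all $z\in\mathcal V_i^d$ and $y\in\mathcal A_i$, there is an $a\in\mathcal A_i^d$ such that $u_i(y,b_{-i},z)\le u_i(a,b_{-i},z)+\kappa$ for every $b_{-i}$.*

*Proof.* Obtain $a$ by rounding $y$ up if $z\ge p_i(y)$ and down otherwise. Fix $b_{-i}$, and suppress it and the index $i$. Take any $c$ between $y$ and $a$. Evaluating the payments in $u(y,z)$ and $u(a,z)$ at $c$ changes these utilities by at most $L_UL_t|y-c|$ and $L_UL_t|c-a|$, respectively. Since $|y-c|+|c-a|\le\delta_\alpha$,

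$$
u(y,z)-u(a,z)\le L_UL_t\delta_\alpha+\big(x(y)-x(a)\big)\Big[U\big(z-t^w(c)\big)-U\big(-t^l(c)\big)\Big].
$$

If $x(y)=x(a)$, we are done. Otherwise, Assumption 5 lets us take $c=\max_{j\ne i}b_j$. By Assumption 6 the bracket is then $U(\ell+z-p(c))-U(\ell)$, where $\ell=-t^l(c)$. Replacing $p(c)$ by $p(y)$ changes the product by at most $L_UL_p\delta_\alpha$ and turns it into

$$
\big(x(y)-x(a)\big)\big[U(\ell+z-p(y))-U(\ell)\big].
$$

This is nonpositive, because $x$ and $U$ are nondecreasing and $(y-a)(z-p(y))\le0$ by the choice of $a$. $\square$

**Theorem 1.** *Under Assumptions 1–6, if $s$ is an $\varepsilon$-BNE of $G^d$, then the induced profile $\sigma$ is an $\varepsilon'$-BNE of $G$, where*

$$
\varepsilon'=\varepsilon+2\eta+\kappa=\varepsilon+(2L_U+4HL_f)\,\delta_\tau+L_U(L_t+L_p)\,\delta_\alpha .
$$

*Proof.* Let $M(z)=\max_{a\in\mathcal A_i^d}W^d(z,a)$. The bid in Lemma 2 does not depend on $b_{-i}$, so $W^d(z,y)\le M(z)+\kappa$. Lemma 1 then gives $W(v,y)\le M(\tau_i(v))+\eta+\kappa$ for all $v$ and $y$. Integrating against any deviation $\sigma_i'$ and using (2), we obtain

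$$
\begin{aligned}
\tilde u_i(\sigma_i',\sigma_{-i})
&\le \mathbb E[M(Z_i)]+\eta+\kappa\\
&\le \mathbb E[W^d(Z_i,B_i)]+\varepsilon+\eta+\kappa\\
&\le \mathbb E[W(V_i,B_i)]+\varepsilon+2\eta+\kappa
\;=\;\tilde u_i(\sigma)+\varepsilon'.
\end{aligned}
$$

The second inequality is the $\varepsilon$-BNE property of $s$: in $G^d$, choosing a maximizing bid at each grid type earns $\mathbb E[M(Z_i)]$, while $s_i$ earns $\mathbb E[W^d(Z_i,B_i)]$. The third is Lemma 1 again. $\square$

## Appendix B. The Role of Ties and Correlation

Neither example below is needed for the proof. They show that stating the tie condition and letting the constant depend on $f$ lose nothing that the original theorem could deliver. Both have two risk-neutral bidders and no payments by losers.

**The tie condition cannot be omitted.** The conditions that BFO list for the allocation are monotonicity, $\sum_i x_i\le1$, and that only maximal bids win. Take second-price payments, bids in $[0,2]$, and independent values uniform on $[1/4,1/2]$. Bidder 2 never wins. Bidder 1 wins exactly when

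$$
b_1>\max\{\sqrt2,b_2\}\quad\text{or}\quad(b_1,b_2)=(\sqrt2,0).
$$

All the listed assumptions of BFO hold, with $p_i(c)=c$.

Use any type grids and the bid grid $\{0,1/k,2/k,\dots,2\}$. Let bidder 1 bid $0$, and let bidder 2 bid $0$ or $1$ with equal probability. Every winning grid bid earns bidder 1 of type $z$ the amount $z-1/2\le0$, so this is an exact BNE of $G^d$. In $G$, the bid $\sqrt2$ earns her $v_1/2\ge1/8$, however fine the grids are.

**The constant must depend on the prior.** Take a first-price auction with bids in $[0,1]$ and ties won by bidder 1, so that $L_U=L_t=L_p=1$. Let $(\theta_1,\theta_2)$ have density $1+\theta_1\theta_2$ with respect to the uniform law on $[-1,1]^2$. For $0<h<1/4$, set

$$
v_1=1-h(1-\theta_1),\qquad v_2=h(1+\theta_2).
$$

Use the type grids $\{1\}$ and $\{0,2h\}$ with rounding to the nearest point, so that $\delta_\tau=2h$. Use any bid grid containing $0$, $1/2$ and $1$.

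Let bidder 1 bid $1/2$. Let bidder 2 bid $0$ at her low grid type and $1/2$ at her high one. Bidder 2 can win only at a loss. Bidder 1 earns $1/2$, whereas a bid $a<1/2$ earns $(1-a)/2$ and a bid $a>1/2$ earns $1-a$. So this is an exact BNE of $G^d$.

In $G$, let bidder 1 switch to the bid $0$ whenever $\theta_1<0$. She then wins with probability $\mathbb P(\theta_2<0\mid\theta_1)=1/2+|\theta_1|/4$. Since $v_1\le 1$, her gain is

$$
v_1\Big(\frac12+\frac{|\theta_1|}{4}\Big)-\Big(v_1-\frac12\Big)=\frac{1-v_1}{2}+\frac{v_1|\theta_1|}{4}\ge\frac{|\theta_1|}{4}.
$$

Her expected gain is thus at least $1/16$, although $\delta_\tau$ and $\delta_\alpha$ can be arbitrarily small. Hence no error bound $C(\delta_\alpha+\delta_\tau)$ holds with $C$ depending only on $L_U$, $L_t$ and $L_p$. This is consistent with Theorem 1, because here $L_f\ge1/h$.

## References

Bichler M, Fichtl M, Oberlechner M (2025) Computing Bayes–Nash equilibrium strategies in auction games via simultaneous online dual averaging. *Operations Research*, doi:10.1287/opre.2022.0287. arXiv:2208.02036.

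Bosshard V, Bünz B, Lubin B, Seuken S (2020) Computing Bayes-Nash equilibria in combinatorial auctions with verification. *Journal of Artificial Intelligence Research* 69:531–570. arXiv:1812.01955.

Chen X, Peng B (2023) Complexity of equilibria in first-price auctions under general tie-breaking rules. arXiv:2303.16388.

Jackson MO, Swinkels JM (2005) Existence of equilibrium in single and double private value auctions. *Econometrica* 73(1):93–139.

Milgrom PR, Weber RJ (1985) Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10(4):619–632.

Pieroth FR, Sandholm T (2024) Verifying approximate equilibrium in auctions. arXiv:2408.11445.

Vickrey W (1961) Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance* 16(1):8–37.
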